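# Trading diameter for the number of clusters in *s*-club partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-club is a vertex subset that induces a subgraph of diameter at most $s$. The approximation threshold for partitioning an unweighted $n$-vertex graph into the fewest $s$-clubs is known to be about $n^{1/2}$ for even $s$ and about $n$ for odd $s$. However, the optimal number of clusters is easy to match if the clusters may have diameter $2s$. This paper determines the approximation exponent everywhere in between. Fix integers $2\le s\le t<2s$, allow the algorithm to use $t$-clubs, and let $k=1+\lfloor\log_2(s/(s-\lfloor t/2\rfloor))\rfloor$. We show that a greedy algorithm comes within a factor $O(n^{1/k}\log n)$ of the optimal number of $s$-clubs, and that the factor $n^{1/k-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$. The known even–odd contrast is the case $t=s$. We also determine the exponent for graphs with at most $2n^\mu$ edges, for every $\mu\in[1,2]$. In particular, when $t=s$ and there are at most $2n$ edges, the exponent is $1/3$ for $s=2$ and $1/2$ for every $s\ge3$, whether even or odd. These results hold for both partitioning and covering. Finally, we show that the trade-off depends on measuring distances inside the clusters. If they are measured in the whole graph, then the factor $n^{1/2-\varepsilon}$ remains NP-hard for all $s\le t<2s$.

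**Key words:** bicriteria approximation, hardness of approximation, low-diameter clusters, $s$-club, $s$-clique, distance domination

## 1. Introduction

A cluster in a social or communication network is often expected to connect its members by short paths that stay inside the cluster. The $s$-club of Mokken (1979) captures this requirement. Given a graph $G=(V,E)$, a set $S\subseteq V$ is an *$s$-club* if the induced subgraph $G[S]$ has diameter at most $s$. The weaker notion of an *$s$-clique* (Luce 1950) asks only that the vertices of $S$ be within distance $s$ of each other in $G$.

Following Zhang et al., we write $\mathrm{cl}_s(G)$ and $\overline{\mathrm{cl}}_s(G)$ for the fewest $s$-clubs that partition and cover $V$, respectively. We write $\mathrm{wcl}_s(G)$ for the fewest $s$-cliques that cover $V$, and $\alpha(G^s)$ for the largest number of vertices with pairwise distances greater than $s$. Then

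$$\alpha(G^s)\le \mathrm{wcl}_s(G)\le\overline{\mathrm{cl}}_s(G)\le\mathrm{cl}_s(G). \tag{1}$$

Building on Deogun et al. (1997) and Dondi et al. (2019), Zhang et al. show that the approximability of $\mathrm{cl}_s$ and $\overline{\mathrm{cl}}_s$ depends on the parity of $s$. For even $s$, the factor $\tilde O(n^{1/2})$ is achievable and $n^{1/2-\varepsilon}$ is NP-hard. For odd $s$, even $n^{1-\varepsilon}$ is NP-hard.

The usual response to such hardness is to let the clusters be somewhat wider. Call a polynomial-time algorithm an *$(s,t)$-approximation with factor $f$* if it partitions $V$ into at most $f\cdot\mathrm{cl}_s(G)$ many $t$-clubs. The covering version is defined in the same way. For $t=2s$, a classical argument achieves $f=1$ (Gonzalez 1985, Hochbaum and Shmoys 1986). Thus the best factor falls from a power of $n$ to one as $t$ goes from $s$ to $2s$. We determine how it falls, and the answer also explains the role of parity.

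For integers $2\le s\le t<2s$, define

$$r=\lfloor t/2\rfloor,\qquad \delta=s-r,\qquad k=1+\Big\lfloor\log_2\frac{s}{\delta}\Big\rfloor,\qquad \ell=1+\Big\lfloor\log_2\frac{s}{\delta-1/2}\Big\rfloor. \tag{2}$$

**THEOREM 1.** *Fix integers $2\le s\le t<2s$ and a real number $\mu\in[1,2]$, and let $\theta=\min\{1/k,\ \mu/\ell\}$. The following hold for connected graphs $G$ with $n$ vertices and at most $2n^\mu$ edges.*

*(a) A deterministic polynomial-time algorithm partitions $V$ into $O(n^\theta\log n)\cdot\overline{\mathrm{cl}}_s(G)$ many $t$-clubs.*

*(b) For every fixed $\varepsilon\in(0,\theta/2)$, it is NP-hard to distinguish $\mathrm{cl}_s(G)\le n^\varepsilon$ from $\mathrm{wcl}_t(G)\ge n^{\theta-\varepsilon}$.*

By (1), it follows that $\theta$ is the optimal exponent of an $(s,t)$-approximation for both partitioning and covering, unless P = NP. The exponent is $1/k$ for general graphs ($\mu=2$) and $1/\ell$ for sparse graphs ($\mu=1$). Table 1 lists small cases.

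**Table 1** The pairs $(k,\ell)$ for $s\le t<2s$. The threshold is $n^{1/k}$ in general and $n^{1/\ell}$ for graphs with at most $2n$ edges.

| $s$ | $t=2,3$ | $4,5$ | $6,7$ | $8,9$ | $10,11$ | $12,13$ | $14,15$ |
|---|---|---|---|---|---|---|---|
| 2 | (2,3) | | | | | | |
| 3 | (1,2) | (2,3) | | | | | |
| 4 | | (2,2) | (3,4) | | | | |
| 5 | | (1,2) | (2,2) | (3,4) | | | |
| 6 | | | (2,2) | (2,3) | (3,4) | | |
| 7 | | | (1,2) | (2,2) | (2,3) | (3,4) | |
| 8 | | | | (2,2) | (2,2) | (3,3) | (4,5) |

Theorem 1 has three notable consequences.

- *The alternation comes from the first two steps of a staircase.* For $t=s$, we have $k=1$ when $s$ is odd and $k=2$ when $s$ is even, which recovers the exponents of Zhang et al. Each further step requires halving the deficit $\delta$. Even at $t=2s-1$, the threshold is still the polynomial $n^{1/(1+\lfloor\log_2 s\rfloor)}$.
- *The alternation disappears on sparse graphs.* For $t=s$ and $\mu=1$, the exponent is $1/3$ when $s=2$ and $1/2$ for all $s\ge3$. More generally, odd $s$ admits an $O(\sqrt m\log n)$-approximation on $m$-edge graphs, with no relaxation of the diameter.
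- *Greedy is optimal throughout.* The algorithm in part (a) just covers the graph with balls of radius $r$. Unless P = NP, no other polynomial-time method has a better exponent for any $s$, $t$, and $\mu$ in the theorem.

We prove two further results. First, suppose that $s$ is part of the input and the diameter may be stretched by a fixed rational factor $\lambda\in[1,2)$. Then the threshold is $m^{1/\kappa}$ with $\kappa=2+\lfloor\log_2(1/(2-\lambda))\rfloor$, even for graphs of maximum degree three. Second, the staircase collapses for $s$-cliques. Their exponent is $1/2$ for all fixed $2\le s<t<2s$, so the stricter $s$-club model is the easier one to approximate once the diameter is relaxed enough.

The analysis of the algorithm adapts a radius-doubling argument of Cairo et al. (2016). Our main contribution is the matching hardness construction.

**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 proves Theorem 1. Section 4 treats stretched diameters and $s$-cliques. Section 5 lists open questions.

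## 2. Background and Literature Review

All graphs are simple, undirected, and unweighted. We write $n=|V|$ and $m=|E|$. The ball of radius $\rho$ around $v$ is $B(v,\rho)=\{u\in V\mid\mathrm{dist}_G(u,v)\le\rho\}$. For a function $\pi$ on $V$, we write $\pi(S)=\sum_{v\in S}\pi(v)$.

Unless stated otherwise, $s$ and $t$ are fixed with $2\le s\le t<2s$, and hidden constants may depend on them. The parameters in (2) satisfy $r\ge1$, $\delta\ge1$, $2\delta-1\le s$, and

$$2^{k-1}\delta\le s<2^k\delta,\qquad 2^{\ell-1}\left(\delta-\tfrac12\right)\le s<2^{\ell}\left(\delta-\tfrac12\right). \tag{3}$$

Consequently, $\ell\ge2$ and $1\le k\le\ell\le k+1$. We have $k=1$ exactly when $t=s$ is odd.

### 2.1. Lower and upper bounds

A set $D\subseteq V$ is *$r$-dominating* if it meets every ball of radius $r$. A breadth-first search started from all of $D$ at once splits $V$ into $|D|$ trees of depth at most $r$. The vertex set of each tree is a $2r$-club. For example, a maximal set of vertices with pairwise distances greater than $s$ is $s$-dominating. It therefore yields a partition into at most $\alpha(G^s)$ many $2s$-clubs, which is the classical result for $t=2s$.

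We also use the fractional $r$-domination number

$$\tau_r(G)=\min\big\{z(V)\ \big|\ z\ge0,\ \ z(B(u,r))\ge1\ \ \forall u\in V\big\}.$$

By a theorem of Lovász (1975), the greedy set cover algorithm finds an $r$-dominating set $D$ with

$$|D|\le(1+\ln n)\,\tau_r(G). \tag{4}$$

### 2.2. Approximation algorithms and hardness

Deogun et al. (1997) reduce clique partitioning to $s$-club partitioning by subdividing edges and attaching paths. Dondi et al. (2019) give an $O(n^{1/2}\log^{3/2}n)$-approximation for 2-club covering. They also prove hardness factors of $n^{1/2-\varepsilon}$ for $s=2$ and $n^{1-\varepsilon}$ for $s=3$. Zhang et al. extend these three results to all $s$ of the same parity and to partitioning. All of these results concern $t=s$. We know of no earlier work that determines the trade-off for $s<t<2s$ or its dependence on density.

Our reductions start from the hardness of graph coloring, stated here for the complement graph.

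**LEMMA 1 (Feige and Kilian (1998), Zuckerman (2007)).** *For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs $F$ with $\mathrm{cl}_1(F)\le N^\eta$ from those with $\mathrm{cl}_1(F)\ge N^{1-\eta}$.*

### 2.3. Diameter estimation

The closest techniques come from fast algorithms for estimating the diameter. Extending Aingworth et al. (1999), Cairo et al. (2016) obtain a ratio of about $2-2^{-j}$ in expected time $\tilde O(mn^{1/(j+1)})$. They also bound the sizes of distance dominating sets in terms of the diameter. Kirkpatrick et al. (2026) give a deterministic version of their scheme. Lemmas 2 and 3 below are a fractional form of this argument, and the exponent $1/k$ in Lemma 3 should be credited to Cairo et al.

Conditional lower bounds for diameter estimation use graphs whose vertices encode short tuples from a hard instance (Backurs et al. 2018, Dalirrooyfard et al. 2021). Those constructions give ratios of the form $2-1/j$. Our construction also uses short tuples, but it must match the ratios $2-2^{-j}$. To do so, we describe each vertex by its distances to a set of terminals, an idea familiar from the tight span of a metric space (Isbell 1964, Dress 1984). We make no claim about the running time needed for diameter estimation.

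## 3. Approximation Algorithm and Hardness

This section first analyzes the greedy algorithm. It then builds the graphs for the reduction and proves hardness.

### 3.1. Approximation algorithm

Algorithm 1 is the greedy method of Dondi et al. (2019) and Zhang et al., run with radius $\lfloor t/2\rfloor$. It does not need to know $s$.

**Algorithm 1** Greedy-Ball-Partitioning$(G,t)$

1. set $r\leftarrow\lfloor t/2\rfloor$ and $D\leftarrow\emptyset$
2. **while** some vertex is not within distance $r$ of $D$ **do**
3. &emsp;add to $D$ a vertex whose radius-$r$ ball contains the most such vertices
4. grow a breadth-first forest with root set $D$
5. **return** the vertex sets of its trees

By (4), it suffices to bound $\tau_r$. The next lemma shows that if $\tau_r$ is large in a graph of small diameter, then all balls must grow quickly.

**LEMMA 2.** *Let $G$ have diameter at most $s$, let $\pi$ be a positive weight function on $V$, and let $\beta(\rho)=\min_{v\in V}\pi(B(v,\rho))$. For every integer $0\le\rho\le r$,*
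$$\beta(2\rho+\delta)\ge\tau_r(G)\,\beta(\rho).$$

*Proof of Lemma 2.* Choose $v$ with $\pi(B(v,2\rho+\delta))=\beta(2\rho+\delta)$. Let $z=\pi/\beta(\rho)$ on this ball and $z=0$ elsewhere. It suffices to show that $z(B(u,r))\ge1$ for every vertex $u$.

On a shortest path from $v$ to $u$, let $x$ be the vertex at distance $\min\{\rho+\delta,\mathrm{dist}(v,u)\}$ from $v$. Then $\mathrm{dist}(x,u)\le s-\delta-\rho=r-\rho$. Hence $B(x,\rho)$ lies in both $B(v,2\rho+\delta)$ and $B(u,r)$. It follows that $z(B(u,r))\ge\pi(B(x,\rho))/\beta(\rho)\ge1$. □

**LEMMA 3.** *If $G$ has at least two vertices and diameter at most $s$, then*
$$\tau_r(G)\le\min\{n^{1/k},(2m)^{1/\ell}\}.$$

*Proof of Lemma 3.* Write $\tau=\tau_r(G)$. First take $\pi\equiv1$ and $\rho_i=2^i\delta-\delta$. Then $\rho_0=0$ and $\rho_{i+1}=2\rho_i+\delta$, and (3) gives $\rho_{k-1}\le r$. Applying Lemma 2 to $\rho_0,\dots,\rho_{k-1}$ yields
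$$n\ge\beta(\rho_k)\ge\tau^k\beta(0)=\tau^k.$$

Next let $\pi$ be the degree function. For any $v$, the set $B(v,\delta)\setminus\{v\}$ is $r$-dominating. Indeed, it contains a neighbor of $v$, and every vertex outside $B(v,\delta)$ is within distance $s-\delta=r$ of it. Each vertex of this set has a neighbor in $B(v,\delta-1)$, so its size is at most $\pi(B(v,\delta-1))$. Thus $\beta(\delta-1)\ge\tau$.

Now take $\rho_i=2^i(2\delta-1)-\delta$. Then $\rho_0=\delta-1$ and $\rho_{i+1}=2\rho_i+\delta$, and (3) gives $\rho_{\ell-2}\le r$. Applying Lemma 2 to $\rho_0,\dots,\rho_{\ell-2}$ yields
$$2m\ge\beta(\rho_{\ell-1})\ge\tau^{\ell-1}\beta(\delta-1)\ge\tau^\ell.\qquad□$$

*Proof of Theorem 1(a).* Let $G$ be any graph with at least one edge, and let $\mathcal S$ be a minimum cover by $s$-clubs. For each $S\in\mathcal S$, take an optimal fractional $r$-dominating function of $G[S]$ and extend it by zero. Distances in $G$ are no larger than those in $G[S]$, so the sum of these functions is feasible for $G$. Hence $\tau_r(G)\le\sum_{S\in\mathcal S}\tau_r(G[S])$.

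A singleton contributes one to this sum, and Lemma 3 bounds every other term. By (4), Algorithm 1 returns at most

$$(1+\ln n)\cdot\min\{n^{1/k},(2m)^{1/\ell}\}\cdot\overline{\mathrm{cl}}_s(G) \tag{5}$$

parts. Each part is a $2r$-club and therefore a $t$-club. Substituting $m\le2n^\mu$ completes the proof. □

### 3.2. The profile graph

Let $F$ be an instance of clique partitioning, with vertex set $X$ and $N=|X|\ge2$. We build a graph with one *terminal* for each $a\in X$. Terminals that are nonadjacent in $F$ must end up more than $t$ apart. At the same time, a clique partition of $F$ must yield a small $s$-club cover of the whole graph. The difficulty is that every vertex added to connect two terminals must itself be connected to the rest of its club, which calls for still more vertices. This process has to close up within $O(N^k)$ vertices and $O(N^\ell)$ edges.

Each vertex will be a function $w$ on $X$, where $s-w(a)$ plays the role of the distance to terminal $a$. Call $w:X\to\mathbb R_{\ge0}$ *admissible* if

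- **(A1)** for each $j$, the $j$-th largest value of $w$ is at most $s/2^{j-1}$; and
- **(A2)** $w(a)+w(b)\le s$ for all distinct $a,b\in X$.

Lowering values preserves admissibility. The key fact is that admissibility is also preserved as one moves from one admissible function to another in time $s$.

**LEMMA 4.** *If $u$ and $w$ are admissible and $x\in[0,s]$ is real, then the following function is admissible:*
$$g_x(a)=\max\{u(a)-x,\ w(a)-(s-x),\ 0\}. \tag{6}$$

*Proof of Lemma 4.* For (A1), let $y>0$ be the $j$-th largest value of $g_x$. Choose $j$ elements at which $g_x\ge y$. Suppose that exactly $p$ of them satisfy $u(a)\ge y+x$. The other $q=j-p$ then satisfy $w(a)\ge y+s-x$.

If $p=0$ or $q=0$, then (A1) for $w$ or $u$ gives $y\le s/2^{j-1}$. Otherwise, (A1) gives $y+x\le s2^{1-p}$ and $y+s-x\le s2^{1-q}$. Adding these and using $(1-2^{1-p})(1-2^{1-q})\ge0$, we obtain
$$2y\le s\left(2^{1-p}+2^{1-q}-1\right)\le s\,2^{2-p-q}.$$
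Hence $y\le s/2^{j-1}$.

For (A2), let $a\ne b$. All values of $g_x$ are at most $s$, so we may assume that $g_x(a)$ and $g_x(b)$ are both positive. If both come from $u$ in (6), or both come from $w$, then (A2) for that function applies. If, say, $g_x(a)$ comes from $u$ and $g_x(b)$ comes from $w$, then their sum is $u(a)+w(b)-s\le s$. □

A vertex needs to record only the terminals within distance $r$ of it, so we discard values below $\delta=s-r$. A *profile* is an admissible function
$$w:X\to\{0\}\cup\{\delta,\delta+1,\dots,s\}$$
whose support $\mathrm{supp}(w)=\{a\mid w(a)>0\}$ is a clique of $F$, possibly empty. Write $\hat w(a)=\max\{w(a),\delta-1\}$.

The *profile graph* $P(F)$ has the profiles as its vertices. Distinct profiles $u$ and $w$ are adjacent if

- **(E1)** $|\hat u(a)-\hat w(a)|\le1$ for all $a\in X$; and
- **(E2)** $\mathrm{supp}(u)\cup\mathrm{supp}(w)$ is a clique of $F$ with at most $\ell$ vertices.

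The terminal $e_a$ is the profile with value $s$ at $a$ and zero elsewhere. For example, when $s=t=3$, the graph $P(F)$ is the pendant-vertex construction of Deogun et al. (1997) with one extra hub, the zero profile.

**LEMMA 5.** *The graph $P(F)$ has $O(N^k)$ vertices and $O(N^\ell)$ edges, and it can be built in polynomial time.*

*Proof of Lemma 5.* By (3), we have $s/2^k<\delta$. Hence (A1) limits a profile to at most $k$ nonzero values. An edge is determined by a set of at most $\ell$ elements of $X$ and the values of its two endpoints on that set. All candidate vertices and edges can be enumerated and tested. □

**LEMMA 6.** *Every profile within distance $r$ of $e_a$ has $a$ in its support. Moreover, $\mathrm{wcl}_t(P(F))\ge\mathrm{cl}_1(F)$.*

*Proof of Lemma 6.* If $w$ is within distance $r$ of $e_a$, then (E1) gives $\hat w(a)\ge s-r=\delta$. Thus $w(a)\ge\delta$, which proves the first claim.

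Suppose that distinct terminals $e_a$ and $e_b$ are within distance $t\le2r+1$. A shortest path between them has an edge $\{u,w\}$ with $\mathrm{dist}(e_a,u)\le r$ and $\mathrm{dist}(w,e_b)\le r$. Then $a\in\mathrm{supp}(u)$ and $b\in\mathrm{supp}(w)$, so (E2) makes $a$ and $b$ adjacent in $F$. The terminals in any $t$-clique therefore correspond to a clique of $F$. □

For the converse direction we must cover all profiles, including those whose support meets several parts of the clique partition. We group them by the size and location of their largest value. For a clique $Q$ of $F$ and an integer $h\in\{\delta,\dots,s\}$, define
$$C(Q,h)=\{\text{profiles } w\mid w(a)\le h\ \ \forall a\in X,\quad w(a)\le s-h\ \ \forall a\in X\setminus Q\}.$$

**LEMMA 7.** *Each set $C(Q,h)$ is an $s$-club of $P(F)$.*

*Proof of Lemma 7.* Let $u,w\in C(Q,h)$, and define $g_x$ by (6). For $i=0,\dots,s$, obtain $z_i$ from $g_i$ by replacing all values below $\delta$ with zero. Then $z_0=u$ and $z_s=w$. We show that every $z_i$ belongs to $C(Q,h)$ and that consecutive ones are equal or adjacent.

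By Lemma 4, each $z_i$ is admissible. Since $z_i\le\max\{u,w\}$ pointwise, it satisfies the inequalities that define $C(Q,h)$. Furthermore,
$$\hat z_i(a)=\max\{u(a)-i,\ w(a)-s+i,\ \delta-1\}$$
changes by at most one when $i$ increases by one, which gives (E1).

It remains to prove (E2), which will also show that each $\mathrm{supp}(z_i)$ is a clique. For $0\le i<s$, we have $\mathrm{supp}(z_i)\cup\mathrm{supp}(z_{i+1})=U_i\cup W_i$, where
$$U_i=\{a\mid u(a)\ge\delta+i\},\qquad W_i=\{b\mid w(b)\ge\delta+s-i-1\}.$$

*The union is a clique.* If $U_i$ or $W_i$ is empty, then the union lies in $\mathrm{supp}(w)$ or $\mathrm{supp}(u)$. Otherwise, all $a\in U_i$ and $b\in W_i$ satisfy
$$u(a)+w(b)\ge s+2\delta-1>s. \tag{7}$$
If $a$ or $b$ were outside $Q$, then the left side would be at most $(s-h)+h=s$. Hence $U_i\cup W_i\subseteq Q$.

*The union is small.* The function $g_{i+1/2}$ is at least $\delta-1/2$ on $U_i\cup W_i$, and it is admissible by Lemma 4. By (3), we have $s/2^\ell<\delta-1/2$. Thus (A1) gives $|U_i\cup W_i|\le\ell$. □

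**LEMMA 8.** *The graph $P(F)$ is connected, and $\overline{\mathrm{cl}}_s(P(F))\le s\cdot\mathrm{cl}_1(F)$.*

*Proof of Lemma 8.* Take a minimum clique partition of $F$. Let a nonzero profile $w$ attain its maximum $h$ at $a$, and let $Q$ be the part that contains $a$. By (A2), every other value of $w$ is at most $s-h$, so $w\in C(Q,h)$. There are at most $s$ choices of $h$ for each part. The zero profile lies in every $C(Q,h)$, so both claims follow from Lemma 7. □

**REMARK 1.** The construction also shows, with no complexity assumption, that both bounds in Lemma 3 are tight up to a factor depending only on $s$. If $F$ is complete, then $C(X,s)$ contains every profile, so $P(F)$ has diameter at most $s$. By Lemma 6, a ball of radius $r$ contains at most $k$ terminals. Hence $\tau_r(P(F))\ge N/k$, while $P(F)$ has $O(N^k)$ vertices and $O(N^\ell)$ edges.

### 3.3. Approximation hardness

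The clubs in Lemma 8 overlap. To make them disjoint, we give each club its own copy of every vertex. For a graph $G$ and a positive integer $L$, let $G^{(L)}$ have vertex set $V\times\{1,\dots,L\}$. Distinct vertices $(u,i)$ and $(w,j)$ are adjacent if $u=w$ or $\{u,w\}\in E$.

**LEMMA 9.** *We have $\mathrm{wcl}_t(G^{(L)})\ge\mathrm{wcl}_t(G)$. If $\overline{\mathrm{cl}}_s(G)\le L$, then $\mathrm{cl}_s(G^{(L)})\le L$.*

*Proof of Lemma 9.* Projection onto $V$ does not increase distances, which proves the first claim.

For the second, let $C_1,\dots,C_p$ be $s$-clubs that cover $V$, with $p\le L$. Put $C_j\times\{j\}$ in part $j$. Put each remaining vertex $(w,i)$ in any one part $j$ with $w\in C_j$. Consider two vertices $(u,i)$ and $(w,i')$ in part $j$. If $u=w$, they are adjacent. Otherwise, take a $u,w$-path of length at most $s$ in $G[C_j]$ and use the $j$-th copy of each interior vertex. This joins them inside part $j$. □

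*Proof of Theorem 1(b).* Note that $1/\theta=\max\{k,\ell/\mu\}\ge1$. Choose rational numbers $\eta$ and $c$ with
$$0<\eta\le\varepsilon/5,\qquad 1/\theta+2\eta<c\le1/\theta+3\eta.$$
Let $F$ be an instance from Lemma 1. We may assume that $N$ exceeds any fixed constant.

Put $L=s\lfloor N^\eta\rfloor$ and $H=P(F)^{(L)}$. The graph $H$ is connected. By Lemma 5, it has $O(N^{k+\eta})$ vertices and $O(N^{\ell+2\eta})$ edges.

To control the density, obtain $G$ by adding a star on $R=\lceil N^c\rceil$ new vertices and joining it to $H$ by one edge. This does not change distances within $H$. Since $c>k+\eta$ and $\mu c>\ell+2\eta$, the graph $H$ has at most $R$ vertices and at most $R^\mu$ edges. Thus $G$ is connected, with
$$R\le n\le2R,\qquad m\le R^\mu+R\le2n^\mu.$$

Suppose that $\mathrm{cl}_1(F)\le N^\eta$. Lemmas 8 and 9 give $\mathrm{cl}_s(H)\le L$. The star is an $s$-club because $s\ge2$. Since $n\ge N$,
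$$\mathrm{cl}_s(G)\le sN^\eta+1\le n^\varepsilon.$$

Suppose instead that $\mathrm{cl}_1(F)\ge N^{1-\eta}$. Lemmas 6 and 9 give $\mathrm{wcl}_t(G)\ge\mathrm{wcl}_t(H)\ge N^{1-\eta}$. Moreover, $n=O(N^c)$ and
$$c(\theta-\varepsilon)\le1-\varepsilon/\theta+3\eta\theta\le1-\varepsilon+3\eta\le1-2\eta.$$
Hence $\mathrm{wcl}_t(G)\ge n^{\theta-\varepsilon}$. □

## 4. Stretched Diameters and *s*-Cliques

This section applies the same tools to two related problems.

### 4.1. Stretching the diameter by a fixed factor

Here $s$ is part of the input, and the clusters may have diameter $\lceil\lambda s\rceil$. The threshold turns out to be $m^{1/2}$ for $1\le\lambda<3/2$, then $m^{1/3}$ for $3/2\le\lambda<7/4$, and so on.

**THEOREM 2.** *Fix a rational $\lambda\in[1,2)$, and let $\kappa=2+\lfloor\log_2(1/(2-\lambda))\rfloor$. The input is a graph with at least one edge and an integer $s\ge2$. Let $t=\lceil\lambda s\rceil$. The following hold for both partitioning and covering.*

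*(a) Algorithm 1 is an $(s,t)$-approximation with factor $(1+\ln n)(2m)^{1/\kappa}$.*

*(b) For every fixed $\varepsilon>0$, achieving the factor $m^{1/\kappa-\varepsilon}$ is NP-hard, even for connected graphs of maximum degree three.*

*Proof of Theorem 2.* For (a), suppose first that $t=2s$. Then each $s$-club lies in one ball of radius $r=s$, and the claim follows from (4). Otherwise, $2\delta-1\le2s-t\le(2-\lambda)s$, so $\ell\ge\kappa$. The claim then follows from (5), which has no hidden dependence on $s$.

For (b), we may assume that $\varepsilon<1/\kappa$. The definition of $\kappa$ gives $\lambda<2-2^{1-\kappa}$. For an odd integer $j\ge3$, let
$$s_0=2^{\kappa-1}j-1,\qquad t_0=2s_0-j.$$
Then $2\le s_0\le t_0<2s_0$. The pair $(s_0,t_0)$ has $2\delta-1=j$, and hence $\ell=\kappa$. As $j$ grows, $(t_0+1)/(s_0+2)$ tends to $2-2^{1-\kappa}$. Fix $j$ so that $t_0+1>\lambda(s_0+2)$.

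Let $G_0$ be an instance from Theorem 1(b) for the pair $(s_0,t_0)$, with $\mu=1$ and with $\varepsilon/3$ in place of $\varepsilon$. Here $\theta=1/\kappa$. The graph $G_0$ has $n_0$ vertices and at most $2n_0$ edges, and we may assume that $n_0$ is large. Put
$$d=\lceil\log_2n_0\rceil,\qquad M=(s_0+1)d,\qquad s=2M(s_0+2).$$

Replace each vertex $v$ of $G_0$ by a balanced binary tree with $\deg(v)$ leaves and depth at most $d$. Replace each edge by a path of length $2M$ between leaves of the two corresponding trees, using each leaf once. The resulting graph $G$ is connected, has maximum degree at most three, and has $m=O(n_0\log n_0)$ edges.

Associate with each $v$ its tree and the nearer half of each incident path, giving each midpoint to one of its two sides. This turns a partition of $G_0$ into $s_0$-clubs into a partition of $G$. Within a part, any two vertices are joined by a walk through at most two half-paths, $s_0$ full paths, and $s_0+1$ trees. Its length is at most
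$$2M+2Ms_0+2d(s_0+1)=s.$$
Thus $\mathrm{cl}_s(G)\le\mathrm{cl}_{s_0}(G_0)$.

If two vertices of $G_0$ are more than $t_0$ apart, then the roots of their trees are at distance at least $2M(t_0+1)$. For large $n_0$, this exceeds $\lambda s+1$ and hence $t$. Thus $\mathrm{wcl}_t(G)\ge\mathrm{wcl}_{t_0}(G_0)$.

In the first case of Theorem 1(b), an algorithm with factor $m^{1/\kappa-\varepsilon}$ therefore returns $O(n_0^{1/\kappa-2\varepsilon/3}\log n_0)$ clusters. In the second case, it must return at least $n_0^{1/\kappa-\varepsilon/3}$. So it distinguishes the two cases. □

### 4.2. Approximation and hardness for *s*-cliques

Lemma 2 is applied repeatedly inside a club, and this relies on the club containing its own short paths. Without that property, the staircase stops at the exponent $1/2$.

**THEOREM 3.** *Fix integers $2\le s\le t<2s$ and a real number $\mu\in[1,2]$. Let $\theta'=\mu/2$ if $t=s$ is odd, and let $\theta'=1/2$ otherwise. The following hold for connected graphs with at most $2n^\mu$ edges.*

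*(a) Algorithm 1 returns $O(n^{\theta'}\log n)\cdot\alpha(G^s)$ many $t$-clubs. By (1), the same bound holds with $\mathrm{wcl}_s(G)$ in place of $\alpha(G^s)$.*

*(b) For every fixed $\varepsilon\in(0,\theta'/2)$, it is NP-hard to distinguish $\mathrm{wcl}_s(G)\le n^\varepsilon$ from $\mathrm{wcl}_t(G)\ge n^{\theta'-\varepsilon}$.*

*Proof of Theorem 3.* For (a), assume that $n\ge2$. Let $\pi$ be a positive weight function, let $0\le\rho\le r$, and put $T=\sqrt{\pi(V)}$. Call $v$ *light* if $\pi(B(v,\rho))<T$. The function $\pi/T$ has total weight $T$ and satisfies the domination constraint of every vertex that is not light.

Let $I$ be a maximal set of light vertices with pairwise distances greater than $s$, so that $|I|\le\alpha(G^s)$. Every light vertex is within distance $s$ of some $v\in I$, and therefore within distance $r$ of $B(v,\delta)$. Hence
$$\tau_r(G)\le T+\sum_{v\in I}|B(v,\delta)|.$$

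Take $\pi$ to be the degree function and $\rho=\delta-1\le r$. Then $|B(v,\delta)|\le1+T$ for each light $v$, so
$$\tau_r(G)\le3\sqrt{2m}\;\alpha(G^s). \tag{8}$$
Unless $t=s$ is odd, we have $\delta\le r$ and may instead take $\pi\equiv1$ and $\rho=\delta$. This gives $\tau_r(G)\le2\sqrt n\,\alpha(G^s)$. Part (a) now follows from (4).

For (b), let $P_2(F)$ be the following subgraph of $P(F)$. It keeps the profiles whose support has at most two elements. It keeps the edges $\{u,w\}$ with $|\mathrm{supp}(u)\cup\mathrm{supp}(w)|\le2$. This graph has $O(N^{\min\{k,2\}})$ vertices and $O(N^2)$ edges. It contains all terminals, and their distances are no smaller than in $P(F)$. The proof of Lemma 6 therefore gives $\mathrm{wcl}_t(P_2(F))\ge\mathrm{cl}_1(F)$.

Take a minimum clique partition of $F$. For a part $Q$ and $h\in\{\delta,\dots,s\}$, let $C'(Q,h)$ consist of the vertices of $P_2(F)$ whose maximum equals $h$ and is attained in $Q$. These sets cover all nonzero vertices, and $C'(Q,h)\subseteq C(Q,h)$ by (A2).

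We claim that $C'(Q,h)$ is an $s$-clique of $P_2(F)$. For $u,w\in C'(Q,h)$, consider the walk $z_0,\dots,z_s$ from the proof of Lemma 7. If $U_i$ or $W_i$ is empty, then their union lies in one support and has at most two elements. Otherwise, (7) shows that $u>s-h$ on $U_i$ and $w>s-h$ on $W_i$. Both functions attain the value $h$, so (A2) gives $|U_i|=|W_i|=1$. In either case the step belongs to $P_2(F)$, which proves the claim.

Counting the zero profile separately, we obtain $\mathrm{wcl}_s(P_2(F))\le s\cdot\mathrm{cl}_1(F)+1$. The graph $P_2(F)$ is connected, because the walk from any of its vertices to the zero profile has every $W_i$ empty.

Finally, observe that $1/\theta'=\max\{\min\{k,2\},\,2/\mu\}$. Attach a star to $H=P_2(F)$ as in the proof of Theorem 1(b), with $(\min\{k,2\},2,\theta')$ in place of $(k,\ell,\theta)$. The same calculation gives $m\le2n^\mu$. It also gives $\mathrm{wcl}_s(G)\le sN^\eta+2\le n^\varepsilon$ in the first case and $\mathrm{wcl}_t(G)\ge N^{1-\eta}\ge n^{\theta'-\varepsilon}$ in the second. □

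**REMARK 2.** The MIP-based heuristics of Zhang et al. use no more clusters than a minimum $\lfloor s/2\rfloor$-dominating set has vertices. For odd $s$, this holds because each center can be extended to a maximal clique. By (4) and (8) with $t=s$, their output on a connected graph is within a factor $O(\sqrt m\log n)$ of the lower bound $\alpha(G^s)$, for either parity of $s\ge2$.

## 5. Conclusion and Future Work

Assuming P ≠ NP, we have determined the approximation exponent of $s$-club partitioning and covering when clusters of diameter $t$ are allowed. The result covers all fixed $2\le s\le t<2s$ and every edge bound $2n^\mu$ with $1\le\mu\le2$. The exponent is governed by how many times the deficit $s-\lfloor t/2\rfloor$ can be doubled before it exceeds $s$. The contrast between even and odd $s$ is the first instance of this rule.

Several questions remain. Our bounds leave a gap between $n^{\theta-\varepsilon}$ and $n^\theta\log n$. Our hard instances also have an optimum as large as $n^\varepsilon$. Does the staircase persist for $t>s$ when the optimum is a constant? What is the corresponding trade-off in directed graphs, where the symmetry of distances used in Lemma 2 is lost?

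## References

Aingworth D, Chekuri C, Indyk P, Motwani R (1999) Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM Journal on Computing* 28(4):1167–1181.

Backurs A, Roditty L, Segal G, Vassilevska Williams V, Wein N (2018) Towards tight approximation bounds for graph diameter and eccentricities. *Proceedings of STOC 2018*. arXiv:1808.08494.

Cairo M, Grossi R, Rizzi R (2016) New bounds for approximating extremal distances in undirected graphs. *Proceedings of SODA 2016*, 363–376.

Dalirrooyfard M, Li R, Vassilevska Williams V (2021) Hardness of approximate diameter: Now for undirected graphs. *Proceedings of FOCS 2021*. arXiv:2106.06026.

Deogun JS, Kratsch D, Steiner G (1997) An approximation algorithm for clustering graphs with dominating diametral path. *Information Processing Letters* 61(3):121–127.

Dondi R, Mauri G, Sikora F, Zoppis I (2019) Covering a graph with clubs. *Journal of Graph Algorithms and Applications* 23(2).

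Dress AWM (1984) Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Advances in Mathematics* 53(3):321–402.

Feige U, Kilian J (1998) Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57(2):187–199.

Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38:293–306.

Hochbaum DS, Shmoys DB (1986) A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3):533–550.

Isbell JR (1964) Six theorems about injective metric spaces. *Commentarii Mathematici Helvetici* 39:65–76.

Kirkpatrick Y, Roditty L, Qi R, Vassilevska Williams V (2026) New diameter approximations via distance oracle techniques. *Proceedings of ICALP 2026*, LIPIcs 374, article 127.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390.

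Luce RD (1950) Connectivity and generalized cliques in sociometric group structure. *Psychometrika* 15(2):169–190.

Mokken RJ (1979) Cliques, clubs and clans. *Quality & Quantity* 13(2):161–173.

Zhang J, Silveira L, Validi H, Smith L, Buchanan A, Hicks IV. Partitioning a graph into low-diameter clusters. Manuscript.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3:103–128.
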